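\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Efficient monotonic optimisation requires exponential memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyblock methods for monotonic optimisation are limited by the size of the outer approximation they store. We show that this storage is a requirement of the problem, which no algorithm can avoid without making many more oracle queries. If a feasible set in $[0,2]^n$ is described by $S$ unknown monotonicity cuts with integer apices, a polyblock method that remembers its cuts finds an optimum with $O(Sn)$ feasibility queries. We prove that every randomised algorithm with $M\ge n$ bits of memory needs
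\[
\bigl(S/(2^{10}nM)\bigr)^{\frac12\lfloor\log_2(n/\log_2 S)\rfloor}
\]
queries, even for a linear objective. A query count polynomial in $S$ and $n$ therefore forces $2^{\Omega(n)}$ bits of memory in the worst case. We also determine the dimension in which memory first becomes necessary. On grids of size polynomial in $S$, a new recursive algorithm solves problems in two and three dimensions with $S^{1+o(1)}$ queries and $S^{o(1)}$ bits. In every fixed dimension from four onwards, the same number of queries requires $S^{1-o(1)}$ bits.
\end{abstract}

\section{Introduction}
In monotonic optimisation, an increasing function is maximised over a set defined by monotone constraints. A single infeasible point then rules out the whole cone above it, and global algorithms proceed by collecting such \emph{cuts}. This paper asks how many of the cuts an algorithm has to remember.

\paragraph{Polyblocks and their memory}
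The polyblock outer-approximation algorithm (POA) of Tuy \cite{tuy} retains the effect of every cut in a set of vertices, whose growth is the main obstacle to its use. There have been two responses. One replaces the polyblock by rectangular branch-and-bound \cite{tuy_bb, mmp}, which needs very little memory when run depth-first. The other stores the polyblock better. Rashwan \cite{rashwan} represents it as a tree of single-coordinate updates, and combines this with freely chosen projection anchors, a relaxed optimality condition and batched refinement. The gains are large, but the experiments in \cite{rashwan} still allow $2\times10^8$ tree nodes for problems in four to six dimensions. It is natural to hope for a method that uses its oracle as economically as a polyblock method can, while storing as little as depth-first search. We know of no earlier result that provides or excludes one.

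\paragraph{Memory in oracle models}
The corresponding question for convex optimisation was posed by Woodworth and Srebro \cite{woodworth}. Superlinear, and indeed nearly quadratic, memory is now known to be necessary for optimal query complexity \cite{marsden, bzj, menart}, and linear memory can be exponentially costly at high accuracy \cite{yu}. These bounds cannot go beyond polynomial memory, which already suffices for cutting-plane methods.

Our lower bounds use ideas from time--space trade-offs. Dividing a computation into windows and guessing its state at the start of each is the method of Borodin and Cook \cite{borodin}, which Dinur \cite{dinur} applied to finding many collisions. Repeating a window argument over successive layers is familiar from pebbling \cite{lengauer, ren}. The closest work is that of Hao, Huang and Liu \cite{hao}. They obtain a polynomial gap between bounded and unbounded memory for a nested collision problem with short output, and suggest deeper nesting as a way to enlarge it. Our task is to realise a deep nesting inside a monotone feasible set. All hidden information must then be carried by a small number of cuts, and all these cuts must constrain the same $n$ coordinates.

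\paragraph{Contributions}
We measure a problem by the number $S$ of cuts describing its feasible set, and an algorithm by its feasibility queries and its $M$ bits of memory. With a suitable anchor rule, POA needs only $S+1$ iterations (Section~\ref{sec:poa}). This is an adaptation of a classical learning algorithm, and serves as our benchmark.

Our main result is that no algorithm comes within a fixed power of this benchmark, uniformly in the dimension, unless it can store almost as many bits as there are cuts (Theorem~\ref{thm:high}). The bound holds whatever data structure is used, and permits randomisation and unlimited computation between queries. We then prove a version for fixed dimension, which is non-trivial from $n=4$ onwards (Theorem~\ref{thm:fixed}). Finally, we give an algorithm for every memory budget (Theorem~\ref{thm:upper}). It shows that almost no memory is needed when $n\le3$, so the threshold at dimension four is exact. Table~\ref{tab:results} collects the bounds.

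\begin{table}[h]
\centering
\caption{Feasibility queries for problems with $S$ cuts on the grid $\{0,\dots,q\}^n$.}
\label{tab:results}
\small
\begin{tabular}{llll}\toprule
Setting & Memory (bits) & Queries & Reference\\ \midrule
Any $n$ and $q$ & $O(Sn\log q)$ & $O(Sn\log q)$ & Proposition~\ref{prop:poa}\\
Large $n$, $q=2$ & $M$ & at least $(S/(2^{10}nM))^{\lfloor\log(n/\log S)\rfloor/2}$ & Theorem~\ref{thm:high}\\
Fixed $n\ge4$ & $M$ & $\Omega\bigl(M(S/M)^{(1+\lfloor\log n\rfloor)/2}\bigr)$ & Theorem~\ref{thm:fixed}\\
Fixed $n\ge2$ & $Mq^{o(1)}$ & at most $M(S/M)^{\lfloor n/2\rfloor}q^{o(1)}$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We first describe the problems and the algorithms to which our results apply.

\paragraph{Notation}
Logarithms are to base two, $[N]=\{1,\dots,N\}$, and $\one$ is the all-ones vector. Inequalities, maxima and ceilings of vectors are taken componentwise. We write $P(v)=\{x:x\le v\}$ and $(z,\infty)=\{x:x>z\}$. A \emph{polyblock} is a finite union of sets $P(v)$, and its maximal points are its \emph{vertices}. A set is \emph{normal} if it is closed downwards and \emph{co-normal} if it is closed upwards.

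\paragraph{Monotonic optimisation problems}
For an integer $q\ge2$, we consider
\begin{equation}\label{eq:problem}
\max_{x\in[0,q]^n} f(x),\quad\text{s.t. }x\in\G\cap\HH,
\end{equation}
where $f$ is increasing, $\G$ is closed and normal with $0\in\G$, and $\HH$ is closed and co-normal. Following \cite{rashwan}, a feasible $x$ is \emph{$\delta$-relaxed $\epsilon$-optimal} if $f(x)+\epsilon>f(y)$ for every $y\in\HH\cap[0,q]^n$ with $y+\delta\one\in\G$.

Let $X=\{0,\dots,q\}^n$. If $y+\one\in\G$ then $\lceil y\rceil\in\G$, so the best feasible point of $X$ is a $1$-relaxed solution for every $\epsilon>0$. After rescaling, $q$ thus plays the role of $1/\delta$. In our algorithms we set $f=-\infty$ outside $\HH$, which keeps $f$ increasing, and call a point feasible if it lies in $\G$. An optimal value of $-\infty$ means that the original constraints cannot be met on the grid.

\paragraph{Problems with few cuts}
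We call \eqref{eq:problem} an \emph{$S$-cut problem} if
\begin{equation}\label{eq:cuts}
\G=\R^n\setminus\bigcup\nolimits_{z\in Z}(z,\infty)\quad\text{for some }Z\subset\mathbb Z^n\text{ with }|Z|\le S.
\end{equation}
Such a set satisfies $x\in\G\iff\lceil x\rceil\in\G$, so the optimum is attained on $X$. We specify a cut by listing lower bounds on some of the coordinates, and put $z_i=-1$ for the others. Every cut that we construct has $z\ge-\one$, so points not exceeding $-\one$ in some coordinate are always feasible and need no further mention.

\paragraph{Memory-bounded algorithms}
An algorithm knows $f$ and $\HH$, and learns about $\G$ through \emph{queries} of the form ``is $x\in\G$?'' for $x\in\R^n$. This is the oracle with which POA computes projections by bisection. An \emph{$M$-bit algorithm} has a state in $\{0,1\}^M$. Each query is an arbitrary function of the state, the step number and a random seed of unlimited length. The next state is an arbitrary function of these and the answer. Only the memory kept between queries is charged. We require the output to be the last query, which adds at most one to the count.

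\section{Polyblock approximation with unrestricted memory}\label{sec:poa}
Algorithm~\ref{alg:deep} lowers each infeasible vertex as far as possible before cutting. It is the monotone DNF learner of Valiant and Angluin \cite{valiant, angluin}, with maximisation of $f$ supplying the counterexamples.

\begin{algorithm}[h]
\caption{POA with deepest cuts}\label{alg:deep}
\small
\begin{algorithmic}[0]
\State $A\gets\emptyset$
\Loop
 \State $\hat x\gets$ a maximiser of $f$ among the points of $X$ lying above no point of $A$
 \If{$\hat x\in\G$} \Return $\hat x$ \EndIf
 \State $p\gets\hat x$
 \For{$i\in[n]$}
  \State Lower $p_i$, by bisection, to the least value in $\{0,\dots,q\}$ for which $p\notin\G$
 \EndFor
 \State $A\gets A\cup\{p\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:poa}
Algorithm~\ref{alg:deep} solves every $S$-cut problem exactly in at most $S+1$ iterations, using $O(Sn\log q)$ queries and $O(Sn\log q)$ bits.
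\end{proposition}
\begin{proof}
Only infeasible points lie above a point of $A$, so the returned point is optimal. By normality, each $p$ is a minimal element of $X\setminus\G$. It lies in some cone $(z,\infty)$ of \eqref{eq:cuts}, and minimality gives $p=\max(z+\one,0)$. Since $p\le\hat x$, it is not already in $A$. Hence at most $S$ points are added, each at a cost of $O(n\log q)$ queries and bits.
\end{proof}

This is an instance of the generalised POA of \cite[Algorithm 1]{rashwan}. The anchor $y=p-\one$ is feasible, the components of $\hat x-y$ lie between $1$ and $q+1$, and the projection of $\hat x$ towards $y$ is $y$ itself. Selecting $\hat x$ may take a long time, but it needs no queries to $\G$.

\section{Lower bounds}\label{sec:lower}
We first study an abstract search problem in which a table can be read only by presenting matching entries from earlier tables. We then encode this problem by cuts in two ways, one for high dimension and one for fixed dimension.

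\subsection{A tree of permutations}
Take a complete binary tree of height $D\ge1$, with root $o$ and with leaves at height zero. Every node $u\ne o$ carries a permutation $\pi_u$ of $[N]$, and there is a number $k^\star\in[N]$. All of these are chosen independently and uniformly at random.

A \emph{cell} is a pair $(u,k)$ with $k\in[N]$, and its height is that of $u$. A \emph{probe} assigns values in $[N]$ to some of the leaves. The cells that it \emph{opens} are defined recursively:
\begin{itemize}
\item at a leaf $\lambda$, it opens $(\lambda,k)$ if it assigns $k$ to $\lambda$;
\item at a node $u$ with children $u'$ and $u''$, it opens $(u,k)$ if it opens cells $(u',k')$ and $(u'',k'')$ with $\pi_{u'}(k')=\pi_{u''}(k'')=k$.
\end{itemize}
A probe opens at most one cell at each node. As the $\pi_u$ are bijections, each cell $(u,k)$ has a unique \emph{witness}: an assignment to the leaves below $u$ such that a probe opens $(u,k)$ exactly when it extends this assignment.

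The answer to a probe lists $\pi_u(k)$ for every opened cell with $u\ne o$. If a root cell is opened, the answer also says whether it is the \emph{target} $(o,k^\star)$. The goal is to open the target.

With enough memory, the permutations can be tabulated from the leaves upwards using fewer than $2^{D+1}N$ probes. With little memory, matching entries have to be found by repeatedly reopening cells one level down. We show that this loses a factor of about $\sqrt{N/M}$ at every level.

\subsection{The cost of reopening cells}
Consider an $M$-bit algorithm making $T$ probes. Its \emph{null run} is the run in which every opened root cell is declared not to be the target. The null run does not depend on $k^\star$, and it agrees with the true run up to and including the first probe that opens the target.

Fix positive integers $m$ and $\kappa$ with
\begin{equation}\label{eq:params}
m\ge2^D,\qquad N\ge64\,m\kappa^2 .
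\end{equation}
A \emph{window} is an interval of consecutive probes. It is \emph{rich at height $j$} if its probes together open at least $m$ distinct cells of height $j$. Cells opened before the window count again if they are reopened inside it.

\begin{lemma}\label{lem:window}
With probability at least $1-DT\,2^{M-m}$, the following holds in the null run. For every $0\le j<D$, every window that is rich at height $j+1$ opens more than $2m\kappa$ distinct cells of height $j$.
\end{lemma}
\begin{proof}
Put $t=2m\kappa$, so that $t\le N/2$ and $t^2\le mN/16$. Fix the seed, a height $j$, a starting step and a state in $\{0,1\}^M$. Fix also all permutations other than those at height $j$. Start the algorithm from this step and state, answering as in the null run. Stop it after step $T$, or just before the first probe that would bring the number of distinct opened cells of height $j$ above $t$.

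Which cells of height $j$ a probe opens depends only on lower permutations. Once the values $\pi_u(k)$ of those cells are known, the whole answer is determined. We may therefore sample the permutations at height $j$ lazily, revealing one value whenever a cell is opened for the first time. At most $t$ values are revealed.

Call a revealed value $\pi_u(k)$ a \emph{collision} if it equals a value already revealed at the sibling of $u$. Given the past, the new value is uniform on at least $N-t$ possibilities, so it is a collision with probability at most $2t/N$. The probability of at least $m$ collisions is thus at most
\[
\binom tm\Bigl(\frac{2t}N\Bigr)^m\le\Bigl(\frac{2et^2}{mN}\Bigr)^m\le\Bigl(\frac e8\Bigr)^m\le2^{-m}.
\]
If a cell of height $j+1$ is opened, then the later of its two child cells to be revealed is a collision. The node and value of this collision determine the parent cell, so distinct cells give distinct collisions. The stopped run is therefore rich at height $j+1$ with probability at most $2^{-m}$.

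A window violating the lemma is an initial part of one of these stopped runs, namely the one with the same starting step and state. A union bound over $D$ heights, $T$ steps and $2^M$ states completes the proof.
\end{proof}

\begin{lemma}\label{lem:tree}
Assume \eqref{eq:params}. If
\[
M+\log(4DT)\le m\qquad\text{and}\qquad T<8m\,\kappa^{D+2}/2^D,
\]
then the algorithm opens the target with probability at most $1/2$.
\end{lemma}
\begin{proof}
We first note that a window opening more than $2mh$ distinct cells of height $j$, for an integer $h$, contains $h$ disjoint windows that are rich at height $j$. To see this, scan it from the left and end a piece as soon as that piece is rich. A probe opens at most $2^D\le m$ cells of any one height, so every piece, including an unfinished last one, opens fewer than $2m$. With at most $h-1$ finished pieces, the total would be below $2mh$.

The event of Lemma~\ref{lem:window} has probability at least $3/4$. On this event, every window that is rich at height $j+1$ contains $\kappa$ disjoint windows that are rich at height $j$. Suppose that the null run also opens more than $N/4\ge2m\cdot8\kappa^2$ distinct root cells. It then contains $8\kappa^2$ disjoint windows that are rich at height $D$, and hence $8\kappa^{D+2}$ disjoint windows that are rich at height zero. Each of these has at least $m/2^D$ probes, contradicting the bound on $T$.

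The expected number of distinct root cells opened by the null run is therefore at most $N/4+N/4$. The true run opens the target only if the null run does, and $k^\star$ is uniform and independent of the null run. This has probability at most $1/2$.
\end{proof}

To transfer Lemma~\ref{lem:tree} to optimisation, we associate a set $\G$ with each choice of the permutations and of $k^\star$, keeping $f$ fixed and $\HH=\R^n$. We need three properties:
\begin{enumerate}[label=(\roman*)]
\item $\G$ is described by at most $S$ cuts;
\item each point $x$ determines a probe, independently of the hidden data, and $x$ together with the answer to this probe determines whether $x\in\G$;
\item the probe of every $\delta$-relaxed $\epsilon$-optimal solution opens the target.
\end{enumerate}
By (ii), an $M$-bit optimisation algorithm gives an $M$-bit probing algorithm with the same number of steps. By (iii), the latter opens the target whenever the former succeeds.

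\subsection{High dimension}
Our main theorem concerns the coarsest grid, $q=2$.

\begin{theorem}\label{thm:high}
Let $n,M,S$ be integers with $M\ge n$ and $2^{10}nM\le S\le2^{n/8}$. Put $f(x)=\sum_ix_i$, $\HH=\R^n$, $\delta=1/(2n)$ and $\epsilon=1/2$. Suppose that an $M$-bit algorithm finds a $\delta$-relaxed $\epsilon$-optimal solution of every $S$-cut problem on $[0,2]^n$ with these data, with probability at least $2/3$, using at most $T$ queries. Then
\[
T\ \ge\ \Bigl(\frac{S}{2^{10}nM}\Bigr)^{\frac12\lfloor\log(n/\log S)\rfloor}.
\]
\end{theorem}
\begin{proof}
Let $N=2^\ell$ be the largest power of two not exceeding $S/n$, and identify $[N]$ with $\{0,1\}^\ell$. Let $D=\lfloor\log(n/\log S)\rfloor-2$, which is at least one.

Give each node $u$ a \emph{register} consisting of $\ell$ pairs of coordinates $(u,i,0)$ and $(u,i,1)$, for $i\in[\ell]$. This uses
\[
n_0=2\ell(2^{D+1}-1)\le2^{D+2}\log S\le n
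\]
coordinates, and the rest are left unconstrained. A coordinate is \emph{on} if it exceeds $1$. The register of $u$ \emph{shows} $k$ if $(u,i,k_i)$ is on for every $i$. We define $\G$ by forbidding the following events, each of which is a single cut.
\begin{itemize}
\item \emph{Guards.} Both coordinates of a pair are on.
\item \emph{Links}, one for each cell $(u,k)$ with $u\ne o$ and each $i\in[\ell]$. The leaves below $u$ show the witness of $(u,k)$, and the coordinate $(v,i,1-\pi_u(k)_i)$ is on, where $v$ is the parent of $u$.
\item \emph{Root cuts}, one for each $k\ne k^\star$. The leaves show the witness of $(o,k)$.
\end{itemize}

(i) The number of cuts is
\[
\frac{n_0}2+(2^{D+1}-2)N\ell+N-1\le\frac{(N+1)n_0}2\le Nn\le S.
\]

(ii) The guards do not depend on the hidden data. If $x$ violates one, it is infeasible and we use the empty probe. Otherwise each leaf register shows at most one value, and these values form the probe of $x$. A link or root cut belonging to $(u,k)$ can contain $x$ only if this probe opens $(u,k)$. In that case the answer supplies $\pi_u(k)$, or says whether $k=k^\star$, and this decides whether the cut contains $x$.

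(iii) The witness of the target opens one cell at every node. Let $x^\star$ show the value of that cell in each register, with entries $2$ and $1$ in each pair, and let its unconstrained coordinates equal $2$. It violates no cut. Since $x^\star-\delta\one$ lies in the box, every $\delta$-relaxed $\epsilon$-optimal $x$ satisfies
\[
f(x)>f(x^\star)-n\delta-\epsilon=f(x^\star)-1.
\]
By the guards, each pair of coordinates of $x$ sums to at most $3$, and a pair with neither coordinate on sums to at most $2$. Hence every pair has exactly one coordinate on, and every register shows exactly one value $k_u$.

We claim that the probe of $x$ opens $(u,k_u)$ for every $u$. This is clear at the leaves. If it holds at both children $u',u''$ of $u$, their links force $\pi_{u'}(k_{u'})=k_u=\pi_{u''}(k_{u''})$, so it holds at $u$. The root cuts now force $k_o=k^\star$.

It remains to apply Lemma~\ref{lem:tree}, with $m=2M$ and $\kappa=\lfloor\sqrt{N/(128M)}\rfloor$. As $N>S/(2n)\ge512M$, we have $\kappa\ge2$, and \eqref{eq:params} holds. Moreover
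\[
\kappa\ge\tfrac12\sqrt{N/(128M)}\ge\sqrt{S/(2^{10}nM)}.
\]
Suppose that $T<\kappa^{D+2}$. Then $T<8m\kappa^{D+2}/2^D$, and $\kappa\le2^{\ell/2}$ gives
\[
\log(4DT)\le2+\log D+\tfrac12\ell(D+2)\le\ell\,2^{D+2}\le n\le M.
\]
By the lemma, the algorithm succeeds on the random instance with probability at most $1/2$, a contradiction. Thus $T\ge\kappa^{D+2}$, which is the stated bound.
\end{proof}

Algorithm~\ref{alg:deep} solves the same problems with $O(Sn)$ queries and bits. Three choices of parameters show the size of the gap.

\begin{corollary}\label{cor:high}
For the problems of Theorem~\ref{thm:high} and all sufficiently large $n$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every fixed integer $c\ge1$, an algorithm with $n^c$ bits needs $n^{(1/2-o(1))\log n}$ queries when $S=n^{c+2}$.
\item For every $p\ge1$ there is $\gamma>0$ such that, when $S=\lfloor2^{\gamma n}\rfloor$, an algorithm making at most $(Sn)^p$ queries needs more than $\sqrt S=2^{\Omega(n)}$ bits.
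\item For every $p\ge1$, when $S=\lfloor2^{\sqrt n}\rfloor$, an algorithm making at most $(Sn)^p$ queries needs $S^{1-O(p/\log n)}$ bits.
\end{enumerate}
\end{corollary}
\begin{proof}
Each part follows by substitution. In (b), take $M=\lfloor\sqrt S\rfloor$ and $\lfloor\log(1/\gamma)\rfloor>4p$. In (c), the exponent in Theorem~\ref{thm:high} is $(1/4-o(1))\log n$.
\end{proof}

Part (a) applies in particular to depth-first rectangular branch-and-bound, under any branching and reduction rules for which it keeps polynomially many bits.

The gap is not caused by the small value of $\delta$, nor by free access to $f$. Replace the objective by the minimum, over all pairs, of the sum of the two coordinates. With $\delta=1/4$ and $\epsilon=1/2$, every solution has $f(x)>2$, so the proof is unchanged. Algorithm~\ref{alg:deep} can treat this $f$ as a second oracle. It picks any grid point not yet excluded and, if the point is infeasible, cuts as before. If the point is feasible, it records it, raises it to a maximal grid point of equal objective value, and excludes everything below that. There are only $O(n)$ such maximal points, so the best recorded point is optimal after $O(Sn)$ calls to the two oracles together.

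\subsection{Fixed dimension}
On a fine grid, one pair of coordinates can hold all the values on a path from a leaf to the root. This gives a lower bound with only two coordinates per leaf.

\begin{theorem}\label{thm:fixed}
For every $n\ge4$ there is $c>0$ with the following property. Whenever $\log S\le M\le cS$ and $M\ge1$, there are $q\le S^{\log n}$ and a $1$-Lipschitz increasing objective on $[0,q]^n$ such that any $M$-bit algorithm which solves all $S$-cut problems with this objective and $\HH=\R^n$, to tolerances $\delta=\epsilon=1/2$ and with probability at least $2/3$, needs at least
\[
cM\,(S/M)^{(1+\lfloor\log n\rfloor)/2}
\]
queries.
\end{theorem}
\begin{proof}
Put $D=\lfloor\log n\rfloor-1$, $N=\lfloor S/(3n)\rfloor$ and $q=N^{D+1}$. Identify $[q]$ with the strings $(k^0,\dots,k^D)\in[N]^{D+1}$ in lexicographic order. The strings with a given prefix form an interval, and we write $I_k$ for those with $k^0=k$.

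Each leaf $\lambda$ receives two coordinates $x_\lambda$ and $x'_\lambda$. Any other coordinates are ignored by both $f$ and the cuts, and we omit them. A point \emph{shows} the integer interval $\{\alpha,\dots,\beta\}$ at $\lambda$ if
\[
x_\lambda>\alpha-1\quad\text{and}\quad x'_\lambda>q-\beta .
\]
Showing an interval implies showing every interval that contains it. For a tuple $\sigma=(\sigma_\lambda)_\lambda$ of strings, define $x(\sigma)$ by $x_\lambda=\sigma_\lambda$ and $x'_\lambda=q+1-\sigma_\lambda$. This point shows $I$ at $\lambda$ exactly when $\sigma_\lambda\in I$.

Call $\sigma$ \emph{consistent} if $\sigma_\lambda^j=\sigma_\mu^j$ whenever the leaves $\lambda$ and $\mu$ have the same ancestor at height $j$. The objective is
\[
f(x)=\max_{\sigma\text{ consistent}}\ \min_i\,\bigl(x_i-x(\sigma)_i\bigr),
\]
which is increasing and $1$-Lipschitz in the maximum norm. The cuts forbid the following events.
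\begin{itemize}
\item \emph{Guards}, one for each leaf $\lambda$ and each $k<N$. We have $x_\lambda>\max I_k$ and $x'_\lambda>q-\max I_k$.
\item \emph{Links}, at most two for each cell $(u,k)$ of height $j<D$. Let $w$ be its witness and $\lambda$ the leftmost leaf below $u$. Let $w_\lambda=k^0,k^1,\dots,k^j=k$ be the values of the cells opened by $w$ on the path from $\lambda$ to $u$. Let $J$ be the interval of strings with prefix $(k^0,\dots,k^j,\pi_u(k))$. The set $I_{w_\lambda}\setminus J$ consists of at most two intervals. For each of them, we forbid showing it at $\lambda$ while showing $I_{w_\mu}$ at every other leaf $\mu$ below $u$.
\item \emph{Root cuts}, one for each $k\ne k^\star$. The point shows $I_{w_\mu}$ at every leaf $\mu$, where $w$ is the witness of $(o,k)$.
\end{itemize}

(i) There are at most $2^DN+2N(2^{D+1}-2)+N\le5\cdot2^DN\le S$ cuts.

(ii) Showing both $I_k$ and $I_{k'}$ at a leaf, with $k<k'$, violates the guard for $k$. A point that violates no guard therefore defines a probe, which assigns $k$ to $\lambda$ when $I_k$ is shown there. A link or root cut can contain the point only if this probe opens the corresponding cell. The answer then determines $J$, or says whether the cell is the target. As before, a point that violates a guard is given the empty probe.

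(iii) Let $\sigma^\star_\lambda$ list the values of the cells opened by the witness of the target on the path from $\lambda$ to $o$. Then $\sigma^\star$ is consistent and $x(\sigma^\star)$ violates no cut. Since $f(x(\sigma^\star)-\delta\one)\ge-1/2$, every solution $x$ has $f(x)>-1$. Hence $\lceil x\rceil\ge x(\sigma)$ for some consistent $\sigma$. It follows that $x(\sigma)\in\G$, and that $x$ and $x(\sigma)$ have the same probe.

We claim that at each node $u$ of height $j$, this probe opens the cell with value $\sigma^j_\lambda$, where $\lambda$ is any leaf below $u$. This is clear for $j=0$. If $(u,k)$ is opened with $j<D$, its links force $\sigma_\lambda^{j+1}=\pi_u(k)$ at the leftmost leaf below $u$. For two siblings these values agree by consistency, so the claim passes to their parent. The root cuts then force the opened root cell to be the target.

Finally, take $m=CM$ for a large integer $C\ge2^D$, and $\kappa=\lfloor\sqrt{N/(64m)}\rfloor$. If $c$ is small enough in terms of $C$ and $n$, then $\kappa\ge1$ and \eqref{eq:params} holds. Suppose that $T<8m\kappa^{D+2}/2^D$. Then $T\le8N^{(D+2)/2}$, and $M\ge\log S$ gives $M+\log(4DT)\le m$ once $C$ is large enough in terms of $n$. Lemma~\ref{lem:tree} contradicts the assumed success probability. Therefore
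\[
T\ge8m\kappa^{D+2}/2^D\ge cM(S/M)^{(D+2)/2},
\]
after decreasing $c$ if necessary.
\end{proof}

\section{An algorithm with little memory}\label{sec:upper}
We now fix $n\ge2$, and allow implied constants to depend on it. The algorithm of this section optimises over $X$ for an arbitrary normal set $\G$. Its cost depends only on the cuts that matter for the objective.

Let $f^\star=\max_{x\in X\cap\G}f(x)$. Call $x\in X\setminus\G$ \emph{critical} if $f(x)\ge f^\star$ and $f(x)>-\infty$. We say that \emph{$S$ cuts suffice} if there are at most $S$ cones $(z,\infty)$, with $z\in\mathbb Z^n$, which cover the critical points and contain no point of $X\cap\G$. In an $S$-cut problem, $S$ cuts suffice for every objective.

\subsection{The recursive procedure}
Put $L=\lceil\log(q+1)\rceil+1$. A \emph{dyadic interval} is a non-empty set of the form $\{0,\dots,q\}\cap[i2^s,(i+1)2^s)$, with integers $i\ge0$ and $0\le s<L$. A \emph{dyadic box} is a product of $n$ dyadic intervals. The grid $X$ is a dyadic box, each point lies in at most $L^n$ dyadic boxes, and each box of grid points is a union of at most $(2L)^n$ of them.

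Algorithm~\ref{alg:bound} returns an upper bound on the objective over the feasible points of a dyadic box $Q$. It keeps a list $\mathcal B$ of sub-boxes with their bounds, which defines the function
\[
\psi(x)=\min\bigl(\{f(x)\}\cup\{\beta':(Q',\beta')\in\mathcal B,\ x\in Q'\}\bigr).
\]
As in POA, the next point examined is one whose upper bound is greatest. The difference is that each finished sub-box is summarised by one number, and the cuts found inside it are discarded. The incumbent $\hat z$ and its value $\hat f$, initially $-\infty$, are shared by all calls. The positive integers $K_1,K_2,\dots$ are chosen below.

\begin{algorithm}[h]
\caption{The procedure $\textsc{Bound}(Q,j)$}\label{alg:bound}
\small
\begin{algorithmic}[0]
\If{$j=0$} \Return $+\infty$ if the least point of $Q$ lies in $\G$, and $-\infty$ otherwise \EndIf
\State $\mathcal B\gets\emptyset$
\For{$K_j+1$ rounds}
 \State $x\gets$ a maximiser of $\psi$ on $Q$;\quad $\beta\gets\psi(x)$
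 \If{$x\in\G$ and $f(x)>\hat f$} $\hat z\gets x$, \ $\hat f\gets f(x)$ \EndIf
 \ForAll{dyadic boxes $Q'$ with $x\in Q'\subseteq Q$}
  \State Add $(Q',\textsc{Bound}(Q',j-1))$ to $\mathcal B$
 \EndFor
\EndFor
\State \Return $\beta$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}
Call a number $\beta$ \emph{settled} if $\beta<f^\star$ or $\beta\le\hat f$. A settled number stays settled as the algorithm runs, and every smaller number is settled too. Call a dyadic box \emph{$0$-easy} if it is disjoint from $\G$. For $j\ge1$, call it \emph{$j$-easy} if its critical points can be covered by at most $K_j$ dyadic sub-boxes that are $(j-1)$-easy. A $0$-easy box covers itself, so it is $j$-easy for every $j$.

\begin{lemma}\label{lem:easy}
The value returned by $\textsc{Bound}(Q,j)$ is an upper bound for $f$ on $Q\cap\G$. If $Q$ is $j$-easy, this value is settled.
\end{lemma}
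\begin{proof}
Both claims hold for $j=0$, the first by normality. For $j\ge1$, induction gives $\psi=f$ on $Q\cap\G$ in every round, which proves the first claim.

Suppose that $Q$ is $j$-easy but the returned value is not settled. The values of $\beta$ do not increase from round to round, so none of them is settled at the end of the call. In every round we then have $f(x)\ge\beta\ge f^\star$ and $\beta>\hat f$, even after the incumbent is updated. Thus $x\notin\G$, and $x$ is critical. It lies in one of the $K_j$ covering boxes, say $Q'$. If $Q'$ had been processed in an earlier round, its bound would be settled by induction, and so would $\psi(x)$. Hence each of the $K_j+1$ rounds processes a new covering box, which is impossible.
\end{proof}

To show that $X$ is easy, we use the sampling method of Clarkson \cite{clarkson} and Haussler and Welzl \cite{hw}, together with the following consequence of the tropical upper bound theorem \cite{agk}, \cite[Corollary 18]{joswig}. For fixed $n\ge2$, removing $\mu\ge1$ cones $(z,\infty)$ from a set $P(b)$ leaves a polyblock with $O(\mu^{\lfloor n/2\rfloor})$ vertices.

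Fix a sufficient set of cones, and let the \emph{load} of a box be the number of these cones that meet it. For integers $M\ge1$ and $r\ge2$, choose
\begin{equation}\label{eq:budgets}
K_1=M(2L)^n,\qquad K_j=Cr^{\lfloor n/2\rfloor}L^{2n}\quad(j\ge2),
\end{equation}
where $C$ is a sufficiently large integer depending only on $n$.

\begin{lemma}\label{lem:load}
For $j\ge1$, every dyadic box of load at most $Mr^{j-1}$ is $j$-easy.
\end{lemma}
\begin{proof}
The intersection of a box $Q$ with one cone is a union of at most $(2L)^n$ dyadic boxes, all of them $0$-easy. This proves the case $j=1$.

Let $j\ge2$, and let $Q$ have load $s\le Mr^{j-1}$. If $s=0$, then $Q$ has no critical points. Otherwise, sample $\mu=\lceil rn\ln(q+1)\rceil+1$ of the cones meeting $Q$, independently and uniformly. A point of $Q$ lying in more than $s/r$ cones avoids the sample with probability at most $(1-1/r)^\mu<(q+1)^{-n}$. We may therefore fix a sample which contains every such point.

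The points of $Q$ outside the sampled cones are covered by $O(\mu^{\lfloor n/2\rfloor})$ boxes $Q\cap P(v)$, where each $v\in Q$ is itself outside the sampled cones. A cone meets $Q\cap P(v)$ only if it contains $v$, so this box has load at most $s/r\le Mr^{j-2}$. Its dyadic pieces are $(j-1)$-easy by induction. The dyadic pieces of the $\mu$ intersections of $Q$ with sampled cones are $0$-easy. Together these pieces cover $Q$. Since $\mu=O(rL)$, their number is $O(\mu^{\lfloor n/2\rfloor})(2L)^n\le K_j$.
\end{proof}

The sample is used only in the analysis, and the algorithm itself is deterministic.

\begin{theorem}\label{thm:upper}
Fix $n\ge2$. For every $M\ge1$ there is a deterministic algorithm which finds and certifies an optimum over $X$. If $S\ge M$ cuts suffice, it uses at most
\[
M(S/M)^{\lfloor n/2\rfloor}\,q^{o(1)}\ \text{ queries}\qquad\text{and}\qquad Mq^{o(1)}\ \text{ bits},
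\]
without knowing $S$. The factors $q^{o(1)}$ are at most $L^{O(\sqrt L)}$. For $M=1$, the query bound also holds for the total running time, counting each evaluation of $f$ as one operation.
\end{theorem}
\begin{proof}
Use \eqref{eq:budgets} with $r=2^{\lceil\sqrt L\rceil}$. Call $\textsc{Bound}(X,j)$ for $j=1,2,\dots$, and stop when the returned value satisfies $\beta\le\hat f$. Lemma~\ref{lem:easy} gives $\beta\ge f^\star$, so the incumbent is then optimal, or $f^\star=-\infty$.

After discarding redundant cones, the load $s$ of $X$ is at most $\min(S,(q+1)^n)$. Let $J\ge1$ be least with $Mr^{J-1}\ge s$. Then $J=O(\sqrt L)$ and $r^{J-1}\le rS/M$. By Lemmas~\ref{lem:easy} and~\ref{lem:load}, the call with $j=J$ returns a settled value. As this value is at least $f^\star$, it is at most $\hat f$, and the algorithm stops.

Let $T_j$ bound the queries made by a call at level $j$. We may take $T_0=1$ and $T_j=4K_jL^nT_{j-1}$, since each of its $K_j+1$ rounds makes one query and at most $L^n$ recursive calls. Hence
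\[
\sum_{j\le J}T_j\le ML^{O(1)}\bigl(4Cr^{\lfloor n/2\rfloor}L^{3n}\bigr)^{J-1}\le M(S/M)^{\lfloor n/2\rfloor}L^{O(\sqrt L)}.
\]

One call is active at each level, and the call at level $j$ stores at most $(K_j+1)L^n$ pairs. A stored bound is $\pm\infty$ or the value of $f$ at a grid point, and can be represented by that point. Each pair thus takes $O(L)$ bits, and the total is $M2^{O(\sqrt L)}$.

Finally, the faces of the stored boxes divide $Q$ into at most $(2|\mathcal B|+1)^n$ sub-boxes. On each of these, $\psi$ is the minimum of $f$ and a constant, so it is greatest at the top corner. When $M=1$, scanning these corners takes $2^{O(\sqrt L)}$ operations per round and fits within the memory bound.
\end{proof}

Combining the upper and lower bounds determines the memory needed for a near-linear number of queries in every fixed dimension.

\begin{corollary}\label{cor:threshold}
Fix $n\ge2$ and $A\ge\log n$, and consider $S$-cut problems with $q\le S^A$ as $S\to\infty$.
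\begin{enumerate}[label=(\alph*)]
\item If $n\le3$, they can be solved in time $S^{1+o(1)}$ with $S^{o(1)}$ bits.
\item If $n\ge4$, they can be solved with $S^{1+o(1)}$ queries and $S^{1+o(1)}$ bits. Every algorithm making $S^{1+o(1)}$ queries needs $S^{1-o(1)}$ bits.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:upper} with $M=1$. The first claim of (b) is Proposition~\ref{prop:poa}. For the second, Theorem~\ref{thm:fixed} gives $T\ge cS\sqrt{S/M}$ whenever $\log S\le M\le cS$, and an algorithm with fewer than $\log S$ bits is also one with $\lceil\log S\rceil$ bits.
\end{proof}

\section{Conclusions}
The memory used by polyblock methods cannot, in the worst case, be engineered away. An algorithm that keeps only $S^{1-\eta}$ bits, for fixed $\eta>0$, pays a power of $S$ in queries that grows without bound with the dimension. In dimensions two and three the stored approximation can be dispensed with at almost no cost, and dimension four is the first in which it cannot.

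What the lower bounds force is storage on the scale of the cuts. They leave room for compressing the vertex set, which may be far larger, as is done in \cite{rashwan}. They are also worst-case statements about oracle queries, proved on constructed instances, and do not predict the behaviour of smooth or well-conditioned problems.

The exact exponent of the trade-off remains open for $n\ge4$. In fixed dimension we have placed it between $(1+\lfloor\log n\rfloor)/2$ and $\lfloor n/2\rfloor$, and so between $3/2$ and $2$ when $n=4$. Our construction cannot give more than a logarithmic exponent, because nested enumeration of the two subtrees at each node opens the target with $N^{O(D)}$ probes and very little memory. It would be valuable to know whether polynomial memory can force $\exp(n^{\Omega(1)})$ queries on problems with polynomially many cuts.

\end{document}
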